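# The Price of Priority Tiers in Multiple-play Bandits with Random Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the number of priority tiers affects the cost of learning in multiple-play stochastic bandits with prioritized arm capacity sharing. There are $M$ arms and $K$ plays. The movement costs are random and known, and the arms are chosen adversarially after the costs are drawn. For $Q$ evenly spaced tiers of equal size, uniform costs and fixed $M\ge3$, the minimax regret is, with high probability,
$$\tilde\Theta\big(K+\min\{Q,K^{1/3}\}\sqrt T\big).$$
For two arms it is
$$\tilde\Theta\big(K+\min\{Q,\;K^{1/3},\;K/Q+K^{1/2}T^{-1/8}\}\sqrt T\big).$$
The second rate is not monotone in $Q$. When all priorities are distinct, it equals $K+\sqrt K\,T^{3/8}+\sqrt T$. The known approximate UCB algorithm, with clipped estimates, attains both rates in polynomial time. Its previous gap-free guarantee was $\tilde O(K\sqrt{MT})$. For arbitrary weights and independent costs of density at most $\phi$, we prove the bound $\tilde O(\phi MK+M\min\{Q,(\phi K)^{1/3}\}\sqrt T)$.

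## 1 Introduction

Multiple-play bandits model the repeated dispatch of tasks to servers of unknown quality. Xie et al. (2025) introduced a version with prioritized resource sharing, named MSB-PRS. Every task (play) has a priority weight and a movement cost for each server (arm). A server has a random capacity and serves the heaviest tasks first. With normalized weights and rewards, they placed the worst-case regret between $\Omega(\sqrt{MKT})$ and $\tilde O(K\sqrt{MT})$.

Their lower bound uses equal weights and zero costs, so all plays are interchangeable. In LLM serving or edge computing, many tasks with different costs share a few servers, and the operator decides how many priority tiers to offer. This suggests a question: *for a typical population of plays, how much regret do additional tiers cause?*

Weights and costs are known in MSB-PRS, so each population defines its own minimax problem. We draw the population first and then take the worst arms for it. Random costs make few plays indifferent between two given arms. However, the adversary can shape an entire capacity distribution to create such ties. The challenge is to determine how many ties it can create, and how many of them can be reversed together without causing congestion.

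### 1.1 Contributions

**Fundamental learning limits.** We show that capacity distributions can encode convex curves in the weight–cost plane. Such a curve can pass through about $\min\{Q,K^{1/3}\}$ random plays. With three arms, each of these ties costs about $\sqrt T$. With two arms, congestion limits the damage.

**Matching upper bounds.** We bound the regret of optimism by a count of near ties, and control this count for all environments at once. For fixed $M$, the minimax regret is as follows, up to logarithmic factors.

| Number of tiers | $M=2$ | $M\ge3$ |
|---|---|---|
| $Q\le K^{1/3}$ | $K+Q\sqrt T$ | $K+Q\sqrt T$ |
| $K^{1/3}\le Q\le K^{2/3}$ | $K+K^{1/3}\sqrt T$ | $K+K^{1/3}\sqrt T$ |
| $K^{2/3}\le Q\le K$ | $K+\sqrt K\,T^{3/8}+(K/Q)\sqrt T$ | $K+K^{1/3}\sqrt T$ |

## 2 Related Work

Anantharam et al. (1987) introduced multiple-play bandits. Shareable arms were studied by Chen and Xie (2022), Wang et al. (2022), Li et al. (2025), and Hu and Pacchiano (2026). Agarwal et al. (2010) treated the related dark pool problem, in which all units are identical. Xu et al. (2026) characterized asymptotic regret in matching bandits with a common priority order. The closest work is Xie et al. (2025), from which we take the model, the matching oracle and the learning algorithm. To our knowledge, minimax regret under random movement costs has not been studied.

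Smoothed analysis is due to Spielman and Teng (2004). We use the bounded-density model of Beier and Vöcking (2006). Their isolation lemma separates the two best solutions of a problem fixed *before* the noise is drawn, so it does not cover our adversary. Margin conditions (Goldenshluger and Zeevi 2013) and perturbed contexts (Kannan et al. 2018) also help bandit learners, but there the contexts are fresh in every round. Our costs are drawn only once.

Several of our tools come from elsewhere. Prices for assignment problems go back to Shapley and Shubik (1971). Charging regret to individual gaps follows Kveton et al. (2014) and the reverse amortization of Wang and Chen (2017). Ambrus and Bárány (2009) showed that the longest convex chain among $K$ random points has length of order $K^{1/3}$. Arias-Castro et al. (2005) studied the same question for other classes of curves. We borrow from this literature the use of small cells along a parabola and of covering arguments.

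## 3 MSB-PRS with Random Costs

### 3.1 Model Setting

**Arms.** There are $M\ge2$ arms. Arm $m$ has a random capacity $D_m\in[K]$ and 1-subgaussian per-unit rewards of mean $\mu_m\in(0,1]$. All draws are independent. These unknown laws form the *environment*. Slot $\ell\in[K]$ of arm $m$ has *quality* $q_{m,\ell}=\mu_m\mathbb P[D_m\ge\ell]$. Put $q_{m,0}=1$ and $q_{m,K+1}=0$.

**Plays.** There are $K\ge2$ plays, with known weights $1\ge\alpha_1\ge\dots\ge\alpha_K>0$ and known finite costs $c_{k,m}$. Plays of equal weight form a *tier*, and $Q$ is the number of tiers.

**Sharing and feedback.** In each round the learner picks a profile $a\in[M]^K$. Each arm serves its plays in order of decreasing weight, up to its capacity. The learner sees the rewards of the served plays and the capacities of the arms it used. If $\ell_k$ is the rank of play $k$ on its arm, the expected utility is
$$U(a)=\sum_k\big(\alpha_kq_{a_k,\ell_k}-c_{k,a_k}\big).$$
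A *seating* assigns the plays to distinct slots in any order, and its value is given by the same sum. By the rearrangement inequality, the best seating has value $\max_aU(a)$.

### 3.2 Problem Formulation

Let $a^*$ be optimal, let $\mathrm{gap}(a)=U(a^*)-U(a)$, and let $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\mathrm{gap}(a^{(t)})$. For given weights and costs, define
$$R_T^*=\inf_{\text{learner}}\ \sup_{\text{environment}}\mathrm{Reg}_T .$$

Costs are *$\phi$-smooth*, for $\phi\ge1$, if they are independent and have densities bounded by $\phi$. In the *standard population*, each of the weights $1/Q,2/Q,\dots,1$ is held by $n=K/Q$ plays, and the costs are independent and uniform on $[0,1]$.

A *surplus curve* is a function $u(x)=\int_0^xg$, where $g:[0,1]\to[0,1]$ is nondecreasing and right-continuous. For any functions $u=(u_1,\dots,u_M)$, define
$$v_k=\max_m\big(u_m(\alpha_k)-c_{k,m}\big),\qquad \gamma_{k,m}=v_k-u_m(\alpha_k)+c_{k,m}.$$
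We call $\gamma_{k,m}$ the *slack*. Arm $m$ is a *favorite* of play $k$ if $\gamma_{k,m}=0$.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\Lambda=\ln(2\phi MKT)$. A tilde hides powers of $\Lambda$.

## 4 Fundamental Learning Limits

Let $C_0$ be a sufficiently large absolute constant.

**Theorem 1.** *Let $M\ge3$ and $K\ge C_0M^2$.*

*(a) With probability at least $1-1/K$, the standard population satisfies, for all $T\ge M^2$,*
$$R_T^*=\tilde\Omega\big(MK+M\min\{Q,(K/M)^{1/3}\}\sqrt T\big).$$

*(b) One can add deterministic shifts to its costs so that, with probability at least $1-1/K$, for all $T\ge M^2$,*
$$R_T^*=\tilde\Omega\big(M\min\{Q,K^{1/3}\}\sqrt T\big).$$

**Theorem 2.** *Let $M=2$ and $K\ge4C_0$. With probability at least $1-1/K$, the standard population satisfies, for all $T\ge4$,*
$$R_T^*=\tilde\Omega\big(K+\min\{Q,\;K^{1/3},\;K/Q+K^{1/2}T^{-1/8}\}\sqrt T\big).$$

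Both proofs pass a surplus curve through $L$ plays, which requires a total change of slope of about $L^3/K$. With three arms, one tied play can enter the curved arm while another leaves it, so reversing the ties is free. With two arms, all $L$ plays enter the same arm and push others down. This costs about $L^5/K^2$ per round. Balancing that cost against the statistical uncertainty $L/\sqrt T$ gives $L\approx K^{1/2}T^{-1/8}$.

Two lemmas support the constructions. A *base environment* has rewards identically 1 and $q_{m,\ell}\in[1/2,3/4]$ for $2\le\ell\le K$. For $\theta\in[-1/32,1/32]^M$, perturb it by moving probability $\theta_m$ from $D_m=1$ to $D_m=K$. This adds $\theta_m$ to the qualities of slots $2,\dots,K$ of arm $m$. Let $V(\theta)$ be the resulting optimal utility.

**Lemma 3.** *Let $\epsilon=1/(32\sqrt{T\ln 2M})$, and let $\zeta$ be uniform on $\{-1,1\}^M$. For every base environment,*
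$$R_T^*\ge TG/2,\qquad\text{where } G=\mathbb EV(\epsilon\zeta)-V(0).$$

The next lemma turns curves into an environment. Call play $k$ *early* if $k\le K/4$.

**Lemma 4.** *Let $u_1,\dots,u_M$ be surplus curves with slopes $g_m\in[1/2,3/4]$. Let the profile $b$ send every play to a favorite arm, and at least $M$ early plays to every arm. Then there are a base environment, a nonempty set $Z$ of at most $M$ early plays, and an optimal seating such that:*

1. *The plays of $Z$ hold slots of rank 1.*
2. *The other plays with $b_k=m$ fill slots $2,3,\dots$ of arm $m$ in order of decreasing weight. The slot of play $k$ has quality $g_m(\alpha_k)$.*
3. *All later slots of arm $m$ have quality $g_m(0)$.*

## 5 Efficient Learning Algorithms

### 5.1 Surplus Curves and Near Ties

Let $N_m(x)$ be the number of plays of weight greater than $x$ that $a$ sends to arm $m$. Define $N_m^*(x)$ in the same way for $a^*$. With $F_m(N)=\sum_{\ell=1}^Nq_{m,\ell}$, we have
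$$U(a)=\sum_m\int_0^1F_m(N_m(x))\,dx-\sum_kc_{k,a_k}.\tag{1}$$

**Lemma 5.** *Every environment has surplus curves $u_m$, with slopes $g_m$, such that each $a_k^*$ is a favorite of $k$ and*
$$q_{m,N_m^*(x)+1}\le g_m(x)\le q_{m,N_m^*(x)}\qquad(0\le x\le1).\tag{2}$$
*Moreover, every profile satisfies*
$$\mathrm{gap}(a)=\sum_k\gamma_{k,a_k}+\sum_m\int_0^1B_m(x)\,dx,\tag{3}$$
*where $B_m=F_m(N_m^*)-F_m(N_m)+g_m\cdot(N_m-N_m^*)\ge0$.*

Thus the gap is the sum of a slack term and a congestion term. To control the slack term, count near ties by
$$H(u,y)=\#\{(k,m):\gamma_{k,m}\le y\}-K .$$
Let $\mathcal C_s$ consist of the convex functions $f$ on $[0,1]$ with $|f(0)|\le1$ whose slopes lie in a subinterval of $[0,1]$ of length $s$.

**Lemma 6.** *For $\phi$-smooth costs, with probability at least $1-1/K$, all $y\ge0$, $s\in[0,1]$ and $u\in\mathcal C_s^M$ satisfy*
$$H(u,y)\le CM\Big(\phi Ky+\min\big\{(s\phi K)^{1/3},\,Q\ln(2\phi K)\big\}+\ln(2\phi K)\Big).$$

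### 5.2 Regret of Approximate UCB

**Algorithm.** We use `MSB-PRS-ApUCB` of Xie et al. (2025) with clipped estimates. Set $\delta=1/(MKT^2)$, $\rho(0)=\infty$, and
$$\rho(i)=\frac1i\sqrt{2(i+1)\ln\big(\sqrt{i+1}/\delta\big)}\qquad(i\ge1).$$
Suppose arm $m$ has been used in $i_m$ rounds and has produced $j_m$ reward samples. Each round has three steps.

1. Compute the empirical means $\hat\mu_m$ and the empirical frequencies $\hat P_{m,\ell}$ of $\{D_m\ge\ell\}$.
2. Clip $\hat\mu_m+\rho(j_m)$ and $\hat P_{m,\ell}+\rho(i_m)/2$ to $[0,1]$, and let $\tilde q_{m,\ell}$ be their product.
3. Play an optimal profile for $\tilde q$, found by maximum-weight matching.

**Lemma 7.** *Let $w(i)=C\sqrt{\Lambda/(i+1)}$ for a large enough constant $C$. With probability at least $1-4/T$, the profile $a$ played in every round satisfies*
$$\mathrm{gap}(a)\le\sum_mw(i_m)\max_x\big(N_m(x)-N_m^*(x)\big)_+ .$$
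*The failure event contributes at most $8K$ to the regret.*

**Regret upper bounds.** In the next two theorems, the probability is over the costs.

**Theorem 8.** *Take any weights and $\phi$-smooth costs. With probability at least $1-1/K$, for all $T$ and all environments,*
$$\mathrm{Reg}_T\le CM\Big(\phi K\Lambda^2+\big(\min\{Q\Lambda,(\phi K)^{1/3}\}+\Lambda\big)\sqrt{T\Lambda}\Big).$$

**Theorem 9.** *Take the standard population with $M=2$. On the same event, for all $T$ and all environments, we also have*
$$\mathrm{Reg}_T\le C\Big(K\Lambda^2+\sqrt K\,T^{3/8}\Lambda^{5/8}+(K/Q+\Lambda)\sqrt{T\Lambda}\Big).$$

Theorem 8 uses only the slack term of (3). Theorem 9 plays the two terms against each other: nearly straight curves allow few ties, while bent curves make a large net movement of plays expensive.

**Discussion on tightness.** Theorems 1, 2, 8 and 9 give the table in Section 1.1. Shifted uniform costs are 1-smooth. Hence, in the range of Theorem 1, the bound of Theorem 8 for 1-smooth costs is optimal in all of $M,K,Q,T$, up to logarithms. For the standard population, our bounds match in $M$ when $Q\le(K/M)^{1/3}$. For larger $Q$ they can differ by a factor of up to $M^{1/3}$, which we leave open.

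## 6 Conclusion

We determined how priority tiers affect minimax regret for a random population of plays. With at least three arms, each tier adds about $\sqrt T$ until there are $K^{1/3}$ tiers, and further tiers are free. With two arms, refining the priorities beyond $K^{2/3}$ tiers makes long-horizon learning easier again. One optimistic algorithm adapts to all of these regimes.

## Appendix

### Proof of Lemma 3

Draw $\theta=\epsilon\zeta$. In a base environment, $D_m$ has mass at least $1/4$ at both $1$ and $K$. We can therefore sample the perturbed capacity as follows. With probability $1/2$, use a fixed law that does not depend on $\theta$. Otherwise, output $K$ or $1$ according to a $\pm1$ coin of mean $4\theta_m$.

Give the learner all $T$ coins of every arm in advance, and let $S_m$ be their sum for arm $m$. Its other observations carry no further information about $\theta$. The posterior mean is
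$$\hat\theta_m=\epsilon\tanh\big(S_m\operatorname{artanh}(4\epsilon)\big).$$
Utilities are affine in $\theta$. Hence $V$ is convex, and the learner's expected utility in each round is at most $\mathbb EV(\hat\theta)$.

The $\hat\theta_m$ are independent and symmetric. So $\hat\theta$ has the law of $(\epsilon r_m\zeta'_m)_m$, where $r_m=|\hat\theta_m|/\epsilon$ and $\zeta'$ is an independent uniform sign vector. The map $r\mapsto\mathbb E_{\zeta'}V((\epsilon r_m\zeta'_m)_m)$ is convex and even in each coordinate, so it is nondecreasing on $[0,1]^M$. With $\bar r=\max_mr_m$, this gives
$$\mathbb EV(\hat\theta)\le\mathbb EV(\bar r\epsilon\zeta')\le V(0)+G\,\mathbb E\bar r .$$
Finally, the subgaussian maximal inequality gives
$$\mathbb E\bar r\le5\epsilon\,\mathbb E\max_m|S_m|\le5\epsilon\big(4\epsilon T+\sqrt{2T\ln2M}\big)<\tfrac12 .$$
Since $G\ge0$, the Bayes regret per round is at least $G/2$. ∎

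### Proof of Lemma 4

Give the pair $(k,m)$ the score
$$z_{k,m}=\alpha_k-c_{k,m}-v_k=\alpha_k-u_m(\alpha_k)-\gamma_{k,m}.$$
Take a matching between plays and arms of maximum total score $\Gamma$. It is nonempty because $z_{k,b_k}>0$.

Suppose a non-early play is matched to $m$. At most $M-1$ other plays are matched, so some early play $k'$ with $b_{k'}=m$ is unmatched. Since $x-u_m(x)$ is increasing, substituting $k'$ does not lower the score. We may therefore assume that the set $Z$ of matched plays is early.

Seat $Z$ in the rank-1 slots according to the matching. Define the rest of the seating and the qualities as in the statement, with $q_{m,1}=1$. There are enough slots because $Z\neq\emptyset$. The qualities are nonincreasing in the rank, so they define a base environment.

Give the slot of a play $k\notin Z$ on arm $m$ the price $\alpha_kg_m(\alpha_k)-u_m(\alpha_k)\ge0$. Give every other slot price zero. Convexity yields $xq_{m,\ell}-p_{m,\ell}\le u_m(x)$ for all $x$ and all $\ell\ge2$.

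In any seating, play $k$ therefore contributes at most $v_k+p_{m,\ell}$ in a slot $(m,\ell)$ with $\ell\ge2$. It contributes $v_k+z_{k,m}$ in slot $(m,1)$. Every seating thus has value at most $\sum_kv_k+\sum_{m,\ell}p_{m,\ell}+\Gamma$, and ours attains this value. ∎

### Proof of Lemma 5

Add a slot $K+1$ of quality zero to each arm. Duality for the assignment problem gives prices $p_{m,\ell}\ge0$ with two properties. They vanish on the slots that $a^*$ leaves empty. Also, each play's slot under $a^*$ maximizes $\alpha_kq_{m,\ell}-p_{m,\ell}-c_{k,m}$ over all slots.

Put $u_m(x)=\max_\ell(xq_{m,\ell}-p_{m,\ell})$, and let $g_m$ be its right derivative. Every arm has an empty slot, so $u_m(0)=0$. Thus $u_m$ is a surplus curve, and $a_k^*$ is a favorite of $k$.

If $N_m^*(x)\ge1$, slot $N_m^*(x)$ attains the maximum at its occupant's weight, which exceeds $x$. Its quality is a subgradient there, so it is at least $g_m(x)$. Slot $N_m^*(x)+1$ attains the maximum at a weight at most $x$, or at $0$ if it is empty. Its quality is therefore at most $g_m(x)$. This proves (2), and (2) implies $B_m\ge0$.

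Finally, $\sum_m\int_0^1g_mN_m=\sum_ku_{a_k}(\alpha_k)$. Substituting into (1) gives
$$U(a)=\sum_k(v_k-\gamma_{k,a_k})+\sum_m\int_0^1\big(F_m(N_m)-g_mN_m\big).$$
Subtracting this from the same identity for $a^*$ gives (3). ∎

### Proof of Lemma 6

**Fixed functions.** Fix $u$ and $y$. Each play almost surely has a unique favorite. Let $Y_k$ count the other arms with slack at most $y$, so that $H=\sum_kY_k$. Then $2^{Y_k}$ counts the subsets of those arms.

Fix $S\subsetneq[M]$ and condition on the costs of play $k$ outside $S$. For $S$ to be such a subset, the favorite must lie outside $S$, and each cost in $S$ must lie in a specified interval of length $y$. This has probability at most $(\phi y)^{|S|}$. Hence $\mathbb E2^{Y_k}\le(1+\phi y)^M$. Independence and Markov's inequality give
$$\mathbb P\big[H(u,y)\ln2\ge\phi MKy+z\big]\le e^{-z}.\tag{4}$$

**All functions.** The claim is trivial for $y\ge1$. By monotonicity, it suffices to treat $y$ and $s$ that are powers of two in $[1/(\phi K),1]$.

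We use the theorem of Bronshtein (1976): the convex 1-Lipschitz functions $[0,1]\to[-1,1]$ have a sup-norm $\eta$-net of size at most $\exp(C\eta^{-1/2})$. A member of $\mathcal C_s$ is an affine function with bounded coefficients plus $s$ times such a function. So $\mathcal C_s$ has an $\eta$-net of log-size at most $C(\sqrt{s/\eta}+\ln(2/\eta))$. Take $\eta=s^{1/3}(\phi K)^{-2/3}$, for which
$$\sqrt{s/\eta}=\phi K\eta=(s\phi K)^{1/3}.$$

Only the values at the $Q$ weights matter. Rounding these values gives a second net, with $\eta=1/(\phi K)$ and log-size at most $CQ\ln(2\phi K)$.

If every $u'_m$ is within $\eta$ of $u_m$ at all weights, then $H(u,y)\le H(u',y+2\eta)$. For each net $\mathcal N$, apply (4) at level $y+2\eta$ to all $u'\in\mathcal N^M$, with $z=M\ln|\mathcal N|+C\ln(2\phi K)$. A union bound over both nets and the $O(\ln^2(2\phi K))$ pairs $(y,s)$ finishes the proof. ∎

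### Proof of Lemma 7

For a fixed sample size, each confidence interval fails with probability at most $2\delta$. There are at most $2MKT$ pairs of a parameter and a sample size. So all intervals hold with probability at least $1-4/T$.

Since $D_m\ge1$, we have $i_m\le j_m\le KT$. On the good event it follows that $0\le\tilde q_{m,\ell}-q_{m,\ell}\le w(i_m)$.

Let $\tilde U$ and $\tilde F_m$ be defined from $\tilde q$, and let $E_m=\tilde F_m-F_m$. As $a$ maximizes $\tilde U$, identity (1) gives
$$\mathrm{gap}(a)\le(\tilde U-U)(a)-(\tilde U-U)(a^*)=\sum_m\int_0^1\big(E_m(N_m)-E_m(N_m^*)\big).$$
The increments of $E_m$ lie in $[0,w(i_m)]$, which proves the bound. We always have $|\tilde U-U|\le K$ and hence $\mathrm{gap}(a)\le2K$. The failure event therefore costs at most $8K$. ∎

### Proof of Theorem 1

The preparation and Steps I–III apply to all $M\ge2$. We take $\epsilon$ from Lemma 3.

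**Preparation.** Write $\xi_{k,m}$ for the uniform costs. A play is *eligible* if it is not early and has weight at least $1/2$. Since $\alpha_k\ge(K+1-k)/K$, at least $K/5$ plays are eligible, including all plays with weight in $[1/2,3/4]$.

We single out two kinds of play.

- Play $k$ is *loyal to $m$* if $\xi_{k,m}\le\frac1{8M}$ and its other costs exceed $\frac1{2M}$. This has probability at least $\frac1{16M}$.
- Play $k$ is an *$(m,m')$-play with margin $y$* if $\xi_{k,m}\le\frac1{8M}$, $y=\xi_{k,m'}-\xi_{k,m}\in(0,\frac1{8M}]$, and its other costs exceed $\frac1{2M}$. We call $m$ its *home*. For an interval $Y\subseteq(0,\frac1{8M}]$, this happens with $y\in Y$ with probability at least $\frac{|Y|}{16M}$.

A play is an $(m,m')$-play for at most one ordered pair.

We use curves $u_m(x)=x/2+f_m(x)$ with $0\le f_m\le\frac1{4M}$. For these curves, a play loyal to $m$ has $m$ as its only favorite. An $(m,m')$-play has no favorite outside $\{m,m'\}$. If $f_m=0$ and $f_{m'}(\alpha_k)=y$, both arms are favorites.

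By Chernoff's bound, a sum of independent indicators with mean at least $80\ln K$ falls below half its mean with probability at most $K^{-10}$. We apply this fewer than $K^9$ times, to counts that do not depend on $T$, and assume that all applications succeed. In particular, since $K\ge C_0M^2$, every arm has at least $M$ early loyal plays. Lemma 4 therefore applies to every choice of favorites, and no eligible play lies in $Z$.

A *switch* is a modification of the seating from Lemma 4. In this proof, a moved play takes either a slot vacated by the same switch, or a free slot on an arm $m$ with a linear curve. Such a free slot always exists, and its quality is at least $g_m+\theta_m$. The guaranteed gains of switches on disjoint plays therefore add.

Suppose there are $S$ disjoint switches, each gaining at least $\beta$ when two specified coordinates of $\theta=\epsilon\zeta$ have specified signs. Perform those whose condition holds. The unmodified seating has mean value $V(0)$, so
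$$G\ge S\beta/4.\tag{5}$$

**Step I: the term $M\sqrt T$.** Set $f_m=0$ on the first $\lceil M/2\rceil$ arms. For each other arm $m'$, choose an eligible $(m,m')$-play $k$ whose home is among those arms. The expected number of candidates is $\Omega(K/M)$, so one exists.

If its margin is $y$, set $f_{m'}(x)=xy/\alpha_k$ and seat $k$ at home. Moving $k$ to $m'$ gains at least $\alpha_k(\theta_{m'}-\theta_m)$. This is at least $\epsilon$ when $\theta_{m'}=\epsilon$ and $\theta_m=-\epsilon$. By (5) and Lemma 3,
$$R_T^*=\Omega(TM\epsilon)=\tilde\Omega(M\sqrt T).$$

**Step II: the term $MK$.** Set every $f_m=0$. Let $y_0$ be the largest power of two not exceeding $\epsilon/2$. Since $T\ge M^2$, we have $y_0\le\frac1{8M}$. Summing over ordered pairs of arms, the expected number of eligible plays with margin at most $y_0$ is at least $MKy_0/160$.

Suppose $MKy_0/160\ge80\ln K$. Then there are $\Omega(MK\epsilon)$ such plays. Moving one from its home to its second arm gains at least $\epsilon-y_0\ge\epsilon/2$ under favorable signs. Hence $R_T^*=\Omega(TMK\epsilon^2)=\tilde\Omega(MK)$.

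Otherwise $MK\epsilon=O(\ln K)$, and Step I already gives $R_T^*=\Omega(T\epsilon)=\tilde\Omega(TMK\epsilon^2)=\tilde\Omega(MK)$.

**Step III: convex chains.** For an integer $1\le L\le Q/16$, put
$$\omega=\frac1{16L},\qquad s=\frac{C_1L^3\ln K}{K},$$
where $C_1$ is a large absolute constant. Assume $s\le\frac1{8M}$. For $i\in[L]$, let
$$I_i=\big[\tfrac12+(2i-2)\omega,\ \tfrac12+(2i-1)\omega\big).$$
Each $I_i$ contains the weights of at least $K\omega/2$ plays, all eligible.

Fix an arm $m'$, and for each $i$ prescribe a set of at least $M/5$ other arms. Choose an $(m,m')$-play $k_i$ with home in that set, weight $x_i\in I_i$, and margin
$$y_i\in(sx_i^2,\ sx_i^2+s\omega^2].$$
The expected number of candidates is at least $Ks\omega^3/160\ge80\ln K$, so one exists.

Put $(x_0,y_0)=(0,0)$. Consecutive abscissae differ by at least $\omega$, and $y_i-sx_i^2\in[0,s\omega^2]$. The slope from point $i$ to point $i+1$ therefore differs from $s(x_i+x_{i+1})$ by at most $s(x_{i+1}-x_i)$. It thus lies in $[2sx_i,2sx_{i+1}]$.

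Let $f_{m'}$ interpolate these points linearly and continue with its last slope. It is convex, its slopes lie in $[0,2s]$, and $0\le f_{m'}\le\frac1{4M}$. If the home arms have $f_m=0$, every $k_i$ is tied between its home and $m'$.

**Step IV: part (a).** Take the largest $L$ allowed in Step III. If it is less than 2, or none exists, Step I suffices. Otherwise $L=\tilde\Omega(\min\{Q,(K/M)^{1/3}\})$.

Choose disjoint sets $\mathcal A_1,\mathcal A_2,\mathcal B$ of $\lfloor M/3\rfloor\ge M/5$ arms each. Give every $m'\in\mathcal B$ a chain whose odd plays have homes in $\mathcal A_1$ and whose even plays have homes in $\mathcal A_2$. Set $f_m=0$ outside $\mathcal B$. Apply Lemma 4 with the odd plays on $m'$ and the even plays at home.

For odd $i<L$, let $m_1$ and $m_2$ be the homes of $k_i$ and $k_{i+1}$. Consider the switch that sends $k_i$ home and gives its slot to $k_{i+1}$. That slot has quality $g_{m'}(x_i)$. Using the two ties, the change in value at $\theta=0$ is at least
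$$g_{m'}(x_i)(x_{i+1}-x_i)-\big(u_{m'}(x_{i+1})-u_{m'}(x_i)\big)=0.$$
For general $\theta$, the change is at least
$$x_i\theta_{m_1}-x_{i+1}\theta_{m_2}+(x_{i+1}-x_i)\theta_{m'}.$$
When $\theta_{m_1}=\epsilon$ and $\theta_{m_2}=-\epsilon$, this is at least $2x_i\epsilon\ge\epsilon$.

There are $\lfloor M/3\rfloor\lfloor L/2\rfloor$ disjoint switches, so $R_T^*=\Omega(TML\epsilon)$. Together with Step II, this proves (a).

**Step V: part (b).** Now take the largest $L\le Q/16$ with $s\le1/8$. If it is less than 2, or none exists, use zero shifts and Step I. Otherwise $L=\tilde\Omega(\min\{Q,K^{1/3}\})$. Set $c_{k,m'}=\xi_{k,m'}+s\alpha_k^2$ for $m'\in\mathcal B$. Loyalty and margins are still defined from $\xi$.

Since $L\le K^{1/3}$ and $K\ge C_0M^2$, we have $s\omega^2\le\frac1{16M}$. Choose the chain plays with margins $y_i\in(0,s\omega^2]$. The expected counts obey the same bound as in Step III.

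Let $f_{m'}$ interpolate the points $(x_i,sx_i^2+y_i)$, together with $(x,sx^2)$ for all multiples $x$ of $\omega$ in $[0,\frac12)\cup[\frac58,1]$. Consecutive abscissae differ by between $\omega$ and $3\omega$. As before, $f_{m'}$ is convex with slopes in $[0,2s]$. Moreover,
$$0\le f_{m'}(x)-sx^2\le4s\omega^2\le\tfrac1{4M}.$$
The shift cancels the term $sx^2$, so all statements about favorites and ties remain valid. The switches of Step IV give $R_T^*=\Omega(TML\epsilon)$. ∎

### Proof of Theorem 2

Steps I and II above give $\tilde\Omega(K+\sqrt T)$. For $L$ allowed in Step III, give arm 2 a chain with all homes on arm 1, and set $f_1=0$. Apply Lemma 4 with the chain plays on arm 1. Write $g=g_2$, and extend it by $g(0)$ to negative arguments. It is constant on each interval $[j/Q,(j+1)/Q)$.

For a large absolute constant $C_2$, put
$$h=\lceil C_2L\ln K/n\rceil,\qquad\tau=(h-1)/Q\le C_2L\ln K/K.$$
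By Chernoff's bound, any $h$ consecutive tiers contain at least $L+2$ plays loyal to arm 2. At least $L$ of them lie outside $Z$.

Use a single switch: move all chain plays to arm 2, and re-sort that arm's plays outside $Z$ into slots $2,3,\dots$. Let $N(x)$ count the plays outside $Z$ of weight greater than $x$ that were originally on arm 2. Let $d(x)\le L$ count the chain plays of weight greater than $x$. At $\theta=0$, the reward on arm 2 rises by
$$\int_0^1\sum_{i=N(x)+1}^{N(x)+d(x)}q_{2,i+1}\,dx .$$

Each summand is at least $g(x-\tau)$. To see this, let $j=\lfloor Qx\rfloor$. If $j\ge h$, the slot was originally held by a play of weight at least $(j-h+1)/Q$, and $g((j-h+1)/Q)=g(x-\tau)$. If $j<h$, then $g(x-\tau)=g(0)$, which is a lower bound on every quality.

By the ties, the reward lost on arm 1 plus the added movement cost equals $\sum_iu_2(x_i)=\int_0^1d(x)g(x)\,dx$. The net loss at $\theta=0$ is therefore at most
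$$L\int_0^1\big(g(x)-g(x-\tau)\big)dx\le2sL\tau\le\frac{2C_1C_2L^5\ln^2K}{K^2}.$$
This loss is at most $\epsilon L/2$ under either of two conditions:

- $L\le n/(C_2\ln K)$, in which case $\tau=0$;
- $L^4\le\epsilon K^2/(4C_1C_2\ln^2K)$.

At $\theta=(-\epsilon,\epsilon)$, the switch gains a further $2\epsilon\sum_ix_i\ge\epsilon L$. Under either condition, we obtain $G\ge\epsilon L/8$ and $R_T^*=\Omega(L\sqrt T)$.

Take the largest $L$ that is allowed in Step III and meets one of the conditions. It is
$$\tilde\Omega\big(\min\{Q,\;K^{1/3},\;n+K^{1/2}T^{-1/8}\}\big).$$
If no such $L$ exists, this minimum is $\tilde O(1)$ and Step I suffices. ∎

### Proof of Theorem 8

Work on the events of Lemmas 6 and 7, and take the curves $u\in\mathcal C_1^M$ from Lemma 5. Call play $k$ *moved* if $a_k\ne a_k^*$.

The quantity $\max_x(N_m-N_m^*)_+$ is at most the number of moved plays on arm $m$. Lemma 7 and (3) thus give
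$$\sum_{k\text{ moved}}\gamma_{k,a_k}\le\mathrm{gap}(a)\le\sum_{k\text{ moved}}w(i_{a_k}).$$
Subtracting the lower bound from twice the upper bound yields
$$\mathrm{gap}(a)\le\sum_{k\text{ moved}}\big(2w(i_{a_k})-\gamma_{k,a_k}\big)_+ .$$

The counter $i_m$ increases whenever arm $m$ is used. So each pair $(k,m)$ occurs at most once for each value of $i_m$, and
$$\sum_t\mathrm{gap}(a^{(t)})\le\sum_{i=0}^{T-1}\ \sum_{(k,m):\,m\ne a_k^*}\big(2w(i)-\gamma_{k,m}\big)_+\le\sum_{i=0}^{T-1}2w(i)\,H\big(u,2w(i)\big).$$
Apply Lemma 6, together with $\sum_{i<T}w(i)^2\le C\Lambda^2$ and $\sum_{i<T}w(i)\le C\sqrt{T\Lambda}$. Adding $8K$ for the failure event completes the proof. ∎

### Proof of Theorem 9

Work on the same events and fix a round. Let $w$ be the largest $w(i_m)$ among the arms used in that round. Put
$$d(x)=N_1(x)-N_1^*(x)=N_2^*(x)-N_2(x),\qquad\bar d=\max_x|d(x)|.$$
Lemma 7 gives $\mathrm{gap}(a)\le2w\bar d$. We claim that
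$$\bar d\le C\big(n+\Lambda+Kw+K^{1/2}w^{1/4}\big).\tag{6}$$
We may assume $\bar d\ge16n$. By symmetry between the arms, we may also assume $d(x_0)=\bar d$ for some $x_0$.

**Step I: localization.** Let $x_1$ be the first $x>x_0$ with $d(x)\le\bar d/2$. It exists because $d$ is a right-continuous step function with $d(1)=0$. At least $\bar d/2$ moved plays have weights in $(x_0,x_1]$.

Put $\tau=\bar d/(16K)$. A half-open interval of length $\tau$ contains the weights of at most $K\tau+n\le\bar d/8$ plays. Hence at least $\bar d/4$ moved plays have weights in
$$J=[x_0+\tau,\ x_1-\tau].$$
Define $s=\max_m\big(g_m(x_1-\tau)-g_m(x_0+\tau)\big)$.

**Step II: congestion bounds the curvature.** For $x\in[x_0+\tau,x_1)$,
$$B_1(x)=\sum_{\ell=N_1^*(x)+1}^{N_1(x)}\big(g_1(x)-q_{1,\ell}\big).$$
All terms are nonnegative. At least $\bar d/2-\bar d/8$ of the indices exceed $N_1^*(x-\tau)$, and (2) gives $q_{1,\ell}\le g_1(x-\tau)$ for those indices. Therefore
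$$B_1(x)\ge\tfrac{\bar d}4\big(g_1(x)-g_1(x-\tau)\big).$$

Similarly, for $x\in[x_0,x_1-\tau)$, the quantity $B_2(x)$ is the sum of $q_{2,\ell}-g_2(x)\ge0$ over $N_2(x)<\ell\le N_2^*(x)$. At least $\bar d/4$ of these indices are at most $N_2^*(x+\tau)$. So
$$B_2(x)\ge\tfrac{\bar d}4\big(g_2(x+\tau)-g_2(x)\big).$$

Integrating over the stated ranges gives, for both arms,
$$\int_0^1B_m\ge\frac{\bar d}4\Big(\int_{x_1-\tau}^{x_1}g_m-\int_{x_0}^{x_0+\tau}g_m\Big)\ge\frac{\bar d\tau}4\big(g_m(x_1-\tau)-g_m(x_0+\tau)\big).$$
By (3), $s\bar d^{\,2}/(64K)\le2w\bar d$. That is, $s\le128Kw/\bar d$.

**Step III: low curvature allows few ties.** By (3), at most $\bar d/8$ moved plays have slack above $16w$. So at least $\bar d/8$ moved plays with weights in $J$ have slack at most $16w$.

Keep each $u_m$ on $J$, and extend it affinely on both sides with slopes $g_m(x_0+\tau)$ and $g_m(x_1-\tau)$. The new functions lie in $\mathcal C_s$, and the slacks of plays with weights in $J$ are unchanged. Lemma 6 gives
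$$\bar d\le C\big(Kw+(sK)^{1/3}+\Lambda\big)\le C\big(Kw+(K^2w/\bar d)^{1/3}+\Lambda\big).$$
If the middle term is the largest, then $\bar d^{\,4}\le CK^2w$. In every case (6) follows.

**Step IV: summation.** By (6),
$$\mathrm{gap}(a)\le C\big((n+\Lambda)w+Kw^2+K^{1/2}w^{5/4}\big).$$
Charge the round to a used arm that attains $w$. Each of the two arms is charged at most once for each counter value $i<T$. Use the two sums from the previous proof and
$$\sum_{i<T}w(i)^{5/4}\le C\Lambda^{5/8}T^{3/8}.$$
Adding $8K$ for the failure event gives the stated bound. ∎
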